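# The Stepsize Threshold of Single-Timescale Average-Reward Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-reward actor-critic updates a policy, a linear critic and an estimate of the average reward along one trajectory. It is known to converge with proportional stepsizes when the actor is slow enough. We determine how slow the actor must be. Let $c$ and $\kappa$ be the stepsizes of the actor and the reward estimator relative to that of the critic, and let $\lambda$ be the exploration constant. Up to constants and one factor of $\log(1/\lambda)$, the largest safe value of $c$ is
$$c^\star(\lambda,\kappa)=\min\{\lambda,\ \sqrt\lambda\,(\lambda+\kappa)\}.$$
Above this threshold, we construct twelve-state problems with no approximation error on which the policy oscillates throughout training, although both estimators start exact. For $\kappa\le\sqrt\lambda$, the value function of every policy in these problems is zero, so the lag of the reward estimator is the only source of critic bias. Below the threshold, we prove an $\mathcal O(T^{-1/2}+\epsilon_{\rm app}^2)$ error bound under Markovian sampling for every $\kappa>0$. The previous guarantee required $\kappa=1$ and $c=\mathcal O(\lambda^3)$.

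## 1 Introduction

In a continuing task, the classical actor-critic (AC) algorithm runs three recursions. The actor follows an estimated policy gradient. The critic fits the differential value function by temporal difference (TD) learning. A scalar reward estimator tracks the long-run reward, which is subtracted in every TD error.

Most analyses make both estimators asymptotically faster than the actor [3, 17]. Chen and Zhao [5] showed that proportional stepsizes suffice on a single trajectory. They give the critic and the reward estimator the same stepsize and require the actor-to-critic ratio to lie below two explicit bounds. One bound controls the movement of the critic's target, and the other controls the movement of the average reward. With their constants substituted, both have order $\lambda^3$.

The second restriction has no counterpart in discounted problems, and it is not evident that it is needed. An error in the reward estimate shifts every TD error by the same amount, and such a baseline cancels from the actor's expected update. For a fixed policy, the estimator may also run at any constant multiple of the critic's speed [16].

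We show that the reward estimator can nevertheless destroy convergence, and we find the stepsizes at which this happens. Table 1 gives the three regimes.

**Table 1: Conditions on the actor-to-critic ratio $c$.** Here $\ell=1+\log(1/\lambda)$, and the mixing and policy constants are fixed.

| Reference | Estimator ratio | Converges if | Can fail if |
|---|---|---|---|
| [5] | $\kappa=1$ | $c\lesssim\lambda^3$ | not studied |
| This paper | $\kappa\ge\sqrt\lambda$ | $c\lesssim\lambda/\ell$ | $c\gtrsim\lambda$ |
| This paper | $\lambda\le\kappa\le\sqrt\lambda$ | $c\lesssim\kappa\sqrt\lambda/\ell$ | $c\gtrsim\kappa\sqrt\lambda$ |
| This paper | $0<\kappa\le\lambda$ | $c\lesssim\lambda^{3/2}/\ell$ | $c\gtrsim\lambda^{3/2}$ |

### 1.1 Main Contributions

- **Failure caused by the reward estimator.** We give instances that satisfy all assumptions of [5] and have $V_\theta\equiv0$ for every $\theta$. From the all-zero initialization, at which both estimators are exact, the average squared policy gradient stays bounded away from zero. The result concerns the stochastic algorithm itself.

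- **A matching guarantee.** Below $c^\star/\ell$, up to a constant, the algorithm converges on every admissible instance. At $\kappa=1$, this extends the range in [5] from $\lambda^3$ to $\lambda/\ell$, and no analysis can extend it beyond order $\lambda$. The bound also removes their $\log^2T$ factor and replaces $\epsilon_{\rm app}$ by $\epsilon_{\rm app}^2$.

- **Arbitrarily slow reward estimators.** If $c\lesssim\lambda^{3/2}/\ell$, every $\kappa>0$ is safe, including $\kappa\ll c$. The usual small-gain estimate diverges as $\kappa\to0$. We replace it by a one-sided inequality for a corrected reward error.

### 1.2 Related Work

**Actor-critic methods.** Single-timescale rates for discounted problems with independent samples appear in [4, 13]. Olshevsky and Gharesifard [13] introduced the small-gain analysis and obtained a squared approximation error. Our argument for fast reward estimators sharpens the approach of [5, 13]. Shen and Chen [15] proved the smoothness of the critic's target that [4] had assumed. Panda and Bhatnagar [14] put the reward estimator on the actor's timescale, with a slower critic, and require a small actor-to-estimator ratio. These results give sufficient conditions.

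**Average-reward estimation.** Marbach and Tsitsiklis [12] analyzed policy gradient with a reward estimator and no critic. In their mean dynamics, an estimate that is below the true average reward stays below it. This is the starting point of our treatment of slow estimators. A lagging critic breaks that property, and we determine when a corrected version survives. Antrobius and Zhang [1] show that some estimator stepsizes destabilize off-policy differential TD for a fixed policy. Their instability is linear. Our zero-value example is on-policy, and its optimal equilibria are locally stable at every stepsize ratio.

**Necessary timescale separation.** For gradient descent ascent, Li et al. [9] study the stepsize ratio needed for local convergence. Ha [7] uses a limit cycle to obtain the sharp global ratio for nonconvex-PŁ games. We know of no earlier lower bound that involves the reward estimator of AC.

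**Tools.** We use the Poisson equation for Markovian noise [2, 8], the Dirichlet form of the TD matrix [10], and classical averaging [6, 11].

**Notation.** Norms without a subscript are Euclidean or operator norms. The letter $C$ denotes constants depending only on $B,m,\rho$, defined below. Unless stated otherwise, $\mathcal O(\cdot)$ may depend on the problem constants and on $c,\kappa$, but not on $T$ or $\epsilon_{\rm app}$.

## 2 Preliminaries

### 2.1 Markov decision process

Consider a measurable state space, a finite action set, a transition kernel $\mathcal P$, and rewards normalized so that $|r(s,a)|\le1$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a state kernel $P_\theta$ with stationary law $\mu_\theta$. Write $\nu_\theta F$ for the expectation of $F(O)$, where $O=(s,a,s')\sim\mu_\theta\otimes\pi_\theta\otimes\mathcal P$. The average reward and the value function are
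$$J(\theta)=\nu_\theta r,\qquad V_\theta(s)=\sum_{t\ge0}\mathbb E_\theta[r(s_t,a_t)-J(\theta)\mid s_0=s].$$

### 2.2 Policy gradient theorem

The score $\psi_\theta=\nabla\log\pi_\theta(a|s)$ has mean zero given $s$, and
$$\nabla J(\theta)=\nu_\theta\big[(r(s,a)+V_\theta(s'))\,\psi_\theta\big].\tag{1}$$

### 2.3 The single-timescale actor-critic algorithm

The critic uses features with $\|\phi(s)\|\le1$. At time $t$, the algorithm draws $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim\mathcal P(\cdot|s_t,a_t)$, receives $r_t=r(s_t,a_t)$, and sets
$$\begin{aligned}
\delta_t&=r_t-\eta_t+(\phi(s_{t+1})-\phi(s_t))^\top\omega_t,\\
\eta_{t+1}&=\eta_t+\kappa\beta\,(r_t-\eta_t),\\
\omega_{t+1}&=\Pi\big(\omega_t+\beta\,\delta_t\phi(s_t)\big),\\
\theta_{t+1}&=\theta_t+c\beta\,\delta_t\nabla\log\pi_{\theta_t}(a_t|s_t).
\end{aligned}\tag{2}$$
Here $\beta=T^{-1/2}$ for a run of length $T$, and $\Pi$ projects onto the ball of radius $U_\omega=2/\lambda$. The algorithm analyzed in [5] is the case $\kappa=1$. We take $\|\omega_0\|\le U_\omega$, $|\eta_0|\le1$ and $T\ge\kappa^2$, so that $|\eta_t|\le1$ for all $t$.

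## 3 Main Results

### 3.1 Assumptions

Set $A_\theta=\nu_\theta[\phi(s)(\phi(s')-\phi(s))^\top]$ and $b_\theta=\nu_\theta[(r-J(\theta))\phi(s)]$.

**Assumption 3.1 (Exploration).** For some $\lambda\in(0,1]$, we have $x^\top A_\theta x\le-\lambda\|x\|^2$ for all $\theta$ and $x$.

**Assumption 3.2 (Uniform ergodicity).** For some $m>0$ and $\rho\in(0,1)$, we have $d_{TV}(P_\theta^n(s,\cdot),\mu_\theta)\le m\rho^n$ for all $\theta$, $s$ and $n\ge0$.

**Assumption 3.3 (Policy regularity).** For all $(s,a)$, the score is bounded in norm by $B$ and is $L_l$-Lipschitz in $\theta$.

The analysis in [5] also assumes that $\pi_\theta$ and $\nabla\mu_\theta$ are Lipschitz. Our upper bound does not need these as separate assumptions, and our counterexamples satisfy them.

### 3.2 Finite-Time Analysis

The critic's target and its approximation error are
$$\omega^*(\theta)=-A_\theta^{-1}b_\theta,\qquad \epsilon_{\rm app}=\sup_\theta\|\phi^\top\omega^*(\theta)-V_\theta\|_{L^2(\mu_\theta)}.$$
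Let $y=\eta-J(\theta)$ and $z=\omega-\omega^*(\theta)$. Let $Y_T$, $Z_T$ and $G_T$ be the averages over $0\le t<T$ of $\mathbb Ey_t^2$, $\mathbb E\|z_t\|^2$ and $\mathbb E\|\nabla J(\theta_t)\|^2$. Recall that $c^\star=\min\{\lambda,\sqrt\lambda(\lambda+\kappa)\}$ and $\ell=1+\log(1/\lambda)$.

**Theorem 3.4 (Failure above the threshold).** There are absolute constants $\lambda_0,C_0,a_0>0$ with the following property. Let $0<\lambda\le\lambda_0$ and $\kappa>0$, and suppose that
$$\text{(I)}\quad c\ge C_0(\lambda+\kappa)(\sqrt\lambda+\kappa)\qquad\text{or}\qquad\text{(II)}\quad c\ge C_0\lambda .$$
Then there is an instance, independent of $T$, with 12 states, 24 actions, one policy parameter and two features, such that:

1. Assumptions 3.1–3.3 hold with this $\lambda$ and $(m,\rho,B,L_l)=(2,\frac12,3,6)$, and $\epsilon_{\rm app}=0$.
2. The initialization $(\theta_0,\omega_0,\eta_0)=0$ has $y_0=0$ and $z_0=0$.
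3. From this initialization and any $s_0$, both $\liminf_T Y_T$ and $\liminf_T Z_T$ are positive, and
$$\liminf_{T\to\infty}G_T\ge a_0\Big(\frac{c^\star}{c}\Big)^2,\qquad \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[\max_\theta J(\theta)-J(\theta_t)\big]\ge\frac1{12}.$$

Under (I), the instance can be chosen with $V_\theta\equiv0$ for every $\theta$.

One of the two conditions holds whenever $c\ge4C_0c^\star$. If $\kappa\le\sqrt\lambda$, then $(\lambda+\kappa)(\sqrt\lambda+\kappa)\le2\sqrt\lambda(\lambda+\kappa)\le4c^\star$, which gives (I). Otherwise $c^\star=\lambda$, which gives (II).

**Theorem 3.5 (Convergence below the threshold).** Under Assumptions 3.1–3.3, there is $c_0>0$, depending only on $B,m,\rho$, such that for every $\kappa>0$ and $0<c\le c_0c^\star/\ell$,
$$Y_T+Z_T+G_T=\mathcal O(T^{-1/2})+\mathcal O(\epsilon_{\rm app}^2).$$
If the laws $\mu_\theta$ have positive differentiable densities with $\|\nabla\log\mu_\theta\|\le B'$, then $\ell$ can be replaced by $1$, with $c_0$ also depending on $B'$.

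The instances of Theorem 3.4 have $B'=2$. For problems with a bounded stationary score, the threshold is therefore $\Theta(c^\star)$ as $\lambda\to0$, uniformly in $\kappa$. Both theorems also hold under i.i.d. sampling (Appendix F).

Two consequences isolate the role of the reward estimator. First, take $\lambda^{3/2}\ll c\ll\lambda/\ell$ and $\kappa=\lambda$. The resulting hard instance converges if we raise $\kappa$ to $1$ and change nothing else. Second, the zero-value instance converges for all $c,\kappa>0$ once a constant is subtracted from its first feature (Remark D.2). That subtraction changes no difference $\phi(s')-\phi(s)$.

### 3.3 Proof Sketch

The reward error cancels from the actor's mean update. It enters the critic's mean update through the term $-y\,\mu_\theta(\phi)$, and both proofs concern this path.

**Step 1: A self-sustaining oscillation.** We make $J$ periodic in $\theta$. As the actor moves, the reward error oscillates and drives the first critic coordinate. The correlation between the two features oscillates in phase with that coordinate. Their product has positive mean and sustains the second critic coordinate, which keeps the actor moving.

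**Step 2: Starting from rest.** While the actor first climbs $J$, all these errors reinforce each other. We tune the feature correlation on this stretch so that the trajectory enters a trapping region. Concentration then keeps the stochastic iterates near that region for the whole run.

**Step 3: Convergence with a fast estimator.** Measure the critic error in the Dirichlet norm. The loop through the critic's target has gain at most $Cc\ell/\lambda$. The loop through the reward estimator has gain at most $Cc/(\kappa\sqrt\lambda)$. Convergence follows when both are small.

**Step 4: Convergence with a slow estimator.** We compare the critic with its fixed point for the current, possibly wrong, value of $\eta$. Adding a function of this distance to $y$ gives a quantity that cannot cross zero upward in the mean dynamics when $\epsilon_{\rm app}=0$. Two test functions turn this property into a finite-time bound.

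## 4 Conclusion and Discussion

The safe stepsizes for average-reward AC are described by $\min\{\lambda,\sqrt\lambda(\lambda+\kappa)\}$. The first term comes from the critic's moving target and the second from the reward estimator. In order of magnitude, raising $\kappa$ above $\sqrt\lambda$ does not enlarge the safe range, and lowering it below $\lambda$ does not shrink it.

The threshold is a worst case over the smooth policy classes allowed in [5]. Our examples use a periodic parameterization, and special classes may tolerate larger ratios. We have not optimized the dependence on mixing or the constants in the rate, which deteriorate as $\kappa\to0$. We leave open whether $\ell$ is needed without a bounded stationary score, and whether condition (I) is sharp among zero-value instances when $\kappa\gg\sqrt\lambda$.

## A Notation

The iterates $X=(\theta,\omega,\eta)$ lie in $\mathcal X=\mathbb R^d\times\{\|\omega\|\le U_\omega\}\times[-1,1]$. Write (2) as
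$$X_{t+1}=\Pi\big(X_t+\beta\mathcal H(X_t,O_t)\big),\qquad O_t=(s_t,a_t,s_{t+1}),$$
where $\Pi$ acts only on $\omega$. The map $\mathcal H$ is bounded and Lipschitz on $\mathcal X$, uniformly in $O$. Before projection, each iterate lies in the convex set $\mathcal X^+$ obtained by enlarging the radius to $3U_\omega+2$.

Let $D=\nu_\theta[\delta\psi_\theta]$ and $\bar\phi_\theta=\mu_\theta(\phi)$. The mean dynamics $\dot X=\nu_\theta\mathcal H(X,\cdot)$ are
$$\dot\theta=cD,\qquad \dot\omega=A_\theta z-y\bar\phi_\theta,\qquad \dot\eta=-\kappa y.\tag{3}$$
For a function $\Phi(X)$, let $\dot\Phi$ be its derivative along (3), and let $\langle\Phi\rangle=T^{-1}\sum_{t<T}\mathbb E\Phi(X_t)$. A map is *regular* if it is bounded and has a bounded Lipschitz derivative.

By stationarity, the Dirichlet norm satisfies
$$\|x\|_\theta^2:=-x^\top A_\theta x=\tfrac12\nu_\theta\big[((\phi(s')-\phi(s))^\top x)^2\big]\ge\lambda\|x\|^2.$$
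Finally, define
$$u_\theta=-A_\theta^{-1}\bar\phi_\theta,\qquad \omega^\circ(\theta,\eta)=-A_\theta^{-1}\nu_\theta[(r-\eta)\phi(s)]=\omega^*(\theta)-yu_\theta .$$
Then $\dot\omega=A_\theta(\omega-\omega^\circ)$. Auxiliary symbols introduced in Appendices C and D are local to those appendices.

## B Preliminary Lemmas

The following lemmas hold under Assumptions 3.1–3.3. Their proofs are in Appendix E.

**Lemma B.1.** For bounded $F(O)$, the map $\theta\mapsto\nu_\theta F$ is regular, and
$$\|\nabla\nu_\theta F\|\le C\min\{\|F\|_\infty,\ \ell\,\nu_\theta|F|+\lambda\|F\|_\infty\}.$$
For bounded $f(s)$, we have $\operatorname{Var}_{\mu_\theta}f\le C\,\nu_\theta[(f(s')-f(s))^2]$.

**Lemma B.2.** The maps $J,\omega^*,u_\theta,\omega^\circ$ are regular for $|\eta|\le1$. Both $\omega^*$ and $\omega^\circ$ lie in the projection ball, $\|u_\theta\|\le1/\lambda$, and $\|u_\theta\|_\theta\le1/\sqrt\lambda$. There is $L\ge1$, depending only on $B,m,\rho$, such that
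$$\|\nabla J\|\le L,\qquad \|\nabla\omega^*\|\le\frac{L\ell}{\sqrt\lambda},\qquad \|\nabla_\theta\omega^\circ\|\le\frac{L\ell}{\lambda},\qquad \|D-\nabla J\|\le L(\|z\|_\theta+\epsilon_{\rm app}).$$

If $\|\nabla\log\mu_\theta\|\le B'$, both lemmas hold with $\ell=1$ and constants that also depend on $B'$.

**Lemma B.3.** Let $F_X(O)$ be bounded and Lipschitz in $X\in\mathcal X$, uniformly in $O$. There are martingale differences $\Delta_t=\mathcal O(1)$ such that, for all $j<n$,
$$\sum_{t=j}^{n-1}\big(F_{X_t}(O_t)-\nu_{\theta_t}F_{X_t}\big)=\sum_{t=j}^{n-1}\Delta_t+\mathcal O\big(1+\beta(n-j)\big).$$

**Lemma B.4.** If $\Phi$ is regular on $\mathcal X^+$ and $\Phi(\Pi X)\le\Phi(X)$, then $\langle-\dot\Phi\rangle\le\mathcal O(\beta)$.

## C Proof of Theorem 3.4

We construct Instance I for condition (I) and Instance II for condition (II). A small absolute constant $\varepsilon>0$ is fixed by the requirements of Steps 1–4. In Steps 3 and 4, all constants in $\mathcal O(\cdot)$ are absolute and independent of $\varepsilon$.

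### C.1 Step 1: The instances

Let $\lambda_0=\varepsilon/32$ and $\sigma^2=2\lambda/\varepsilon$, so that $\sigma\le1/4$. We will choose a frequency $f\in(0,1]$, a phase $\varphi$, and a number $H\in[0,500]$. Write $\vartheta=f\theta$.

Fix smooth functions $\chi_1,\chi_2:\mathbb R\to[0,1]$. The first equals $1$ on $(-\infty,\frac23]$ and $0$ on $[1,\infty)$. The second equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
$$g(\vartheta)=\frac H\varepsilon\chi_1(\vartheta)+\chi_2(\vartheta)\sin(\vartheta+\varphi).$$
For small $\varepsilon$, the function $\varepsilon^2g$ and its first two derivatives are bounded by $1/4$.

A state is $s=(u,v,j)\in\{\pm1\}^2\times\{0,\frac{2\pi}3,\frac{4\pi}3\}$. An action is $a=(u',v',j',b)$ with $b\in\{\pm1\}$, and it leads deterministically to the state $(u',v',j')$. The policy is
$$\pi_\theta(a|s)=\frac1{24}\Big(1+\frac b2\sin\vartheta\Big)\Big(1+\frac12\cos(\theta-j')\Big)\Big(1+\frac{v'}4\sin(\theta-j)-\varepsilon^2u'v'g(\vartheta)\Big).$$
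The rewards and features are:

| | Reward | Features |
|---|---|---|
| Instance I | $b/2$ | $(\frac12+\sigma u,\ \sqrt\varepsilon\sigma v)$ |
| Instance II | $b(1-u)/2$ | $(\sigma u,\ \sqrt\varepsilon\sigma v)$ |

Both have $|r|\le1$ and $\|\phi\|\le1$. Each of the three factors of $\pi_\theta$ is at least $1/2$, and its first two $\theta$-derivatives are bounded by $1/2$. This gives $B=3$ and $L_l=6$.

The law of $j'$ does not depend on $s$, and the law of $(u',v')$ depends on $s$ only through $j$. Hence the chain is stationary after two steps, and $(m,\rho)=(2,\frac12)$ is valid. Summing over the three angles gives $\mathbb E_{\mu_\theta}\sin(\theta-j)=0$ and $\mathbb E_{\mu_\theta}\cos(\theta-j)=\frac14$. Therefore
$$\mu_\theta(u,v,j)=\tfrac1{12}\big(1+\tfrac12\cos(\theta-j)\big)\big(1-\varepsilon^2uv\,g(\vartheta)\big).$$
In particular, $|\nabla\log\mu_\theta|\le2$ and $\nabla\mu_\theta$ is Lipschitz.

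We have $\mathbb E[u'|s]=0$ and $\mathbb E[v'|s]=\frac14\sin(\theta-j)$. Under $\mu_\theta$, the angle $j$ is independent of $(u,v)$. Thus $\phi(s)$ and $\phi(s')$ are uncorrelated, and
$$A_\theta=-\operatorname{Cov}_{\mu_\theta}(\phi)=-\sigma^2\begin{pmatrix}1&-\varepsilon^{5/2}g\\-\varepsilon^{5/2}g&\varepsilon\end{pmatrix}\preceq-\tfrac34\varepsilon\sigma^2I\preceq-\lambda I .$$

In both instances, $J=\frac14\sin\vartheta$.

- In Instance I, $\mathbb E[r|s]=J$. Hence $V_\theta=0$ and $\omega^*=0$. Also $\bar\phi_\theta=(\frac12,0)$.
- In Instance II, $V_\theta=-\frac u4\sin\vartheta$. Hence $\omega^*=(-\frac{\sin\vartheta}{4\sigma},0)$. Also $\bar\phi_\theta=0$.

This proves items 1 and 2. The mean actor direction in both instances is
$$D=\sum_s\mu_\theta(s)\,\partial_\theta\mathbb E_\theta[r+\phi(s')^\top\omega\mid s]=\frac f4\cos\vartheta+\frac{\sqrt\varepsilon\sigma}{16}\,\omega_2 .$$

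### C.2 Step 2: Normalized mean dynamics

Put $k=\kappa/\sigma^2$ and $\Gamma=\sqrt{2(1+k^2)}$. Let $M=1/(8\sigma\Gamma)$ in Instance I and $M=1/(4\sqrt2)$ in Instance II. Choose
$$f=\frac{32\sigma^2}{c\,\varepsilon^2M},\qquad \varsigma=\frac{8f}{\varepsilon^2M}.$$
Up to factors depending only on $\varepsilon$,
$$\text{I:}\quad f\asymp\frac{\sqrt\lambda(\lambda+\kappa)}c,\quad \varsigma\asymp\frac{(\lambda+\kappa)^2}c;\qquad\qquad \text{II:}\quad f\asymp\varsigma\asymp\frac\lambda c.\tag{4}$$
For $C_0$ large in terms of $\varepsilon$, the corresponding hypothesis gives $f\le1$ and $\varsigma\le\varepsilon$.

Define $x$ and $w$ by $z_1=Mx/\sigma$ and $z_2=\omega_2=\varepsilon^{3/2}Mw/(2\sigma)$. Let a prime denote differentiation in the rescaled time $\tau$, which is $\sigma^2$ times the time in (3). Put $\xi=\varepsilon^4gw/2$. Substitution in (3) gives
$$\vartheta'=w+\varsigma\cos\vartheta,\qquad w'=\varepsilon(2gx-w),\tag{5}$$
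together with
$$\begin{aligned}
\text{I:}\quad&x'=-x+\Gamma\Upsilon+\xi,\qquad \Upsilon'=-k\Upsilon+(\sin\vartheta)',\qquad \Upsilon:=\sin\vartheta-4\eta;\\
\text{II:}\quad&x'=-x+\sqrt2\,(\sin\vartheta)'+\xi .
\end{aligned}\tag{6}$$

To obtain estimates uniform in $k$, we split $x=n+\zeta$.

In Instance I, set $p=\max(1,k)$, $q=\min(1,k)$, $\zeta=q(x-4\Gamma\eta/k)$ and $n=x-\zeta$. Since $pq=k$ and $p+q=1+k$,
$$n'=-pn+\Gamma\sin\vartheta+(1-q)\xi,\qquad \zeta'=q(-n-\zeta+\xi).\tag{7}$$
In Instance II, set $q=1$, $n=\sqrt2\sin\vartheta$ and $\zeta=x-n$. The second equation in (7) again holds, and $\eta$ does not affect the other variables.

For $|w|\le2$ and small $\varepsilon$, we have $|\xi|\le\varepsilon$. Also $\Gamma\le2p$. By (7), the solution started at zero therefore satisfies
$$|n|\le3,\quad|\zeta|\le4\qquad\text{for as long as }|w|\le2.\tag{8}$$

### C.3 Step 3: A trapping region

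Let $N(w)=\Gamma/(p+iw)$ in Instance I and $N(w)=\sqrt2$ in Instance II. Define
$$\mathcal G(w)=\frac{iwN(w)}{q+iw}.$$
We have $|N|\le2$ and $|\mathcal G(1)|=1$. Choose $\varphi$ so that $\mathcal G(1)=e^{i\varphi}$. On $[\frac12,2]$, the functions $N$, $N/(q+iw)$ and $\mathcal G$, and their first two derivatives, are bounded by absolute constants.

Set $\mathcal F(w)=\operatorname{Re}[\mathcal G(w)/\mathcal G(1)]-w$. Then $\mathcal F(1)=0$. Its derivative at $1$ is $-\frac12-\frac1{1+k^2}$ in Instance I and $-\frac12$ in Instance II. Hence there is an absolute $d_0\in(0,\frac14]$ with
$$\mathcal F(1+d_0)\le-d_0/4,\qquad \mathcal F(1-d_0)\ge d_0/4.\tag{9}$$

The deviations of $n$ and $\zeta$ from their periodic responses at constant speed $w$ are
$$e_1=n-\operatorname{Im}\big[N(w)e^{i\vartheta}\big],\qquad e_2=\zeta+\operatorname{Im}\Big[\frac{qN(w)}{q+iw}e^{i\vartheta}\Big].$$
Thus $x=\operatorname{Im}[\mathcal G(w)e^{i\vartheta}]+e_1+e_2$.

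Consider the region $\vartheta\ge1$, $\frac12\le w\le2$, $|n|\le3$, $|\zeta|\le5$. There $|g|\le1$, so $w'=\mathcal O(\varepsilon)$ and $\vartheta'=w+\mathcal O(\varepsilon)$. Equation (7) gives
$$e_1'=-pe_1+\mathcal O(\varepsilon)\ \text{ in I},\qquad e_1\equiv0\ \text{ in II},\qquad e_2'=-q(e_1+e_2)+\mathcal O(\varepsilon).\tag{10}$$
If also $\vartheta\ge2$, then $g=\sin(\vartheta+\varphi)$, and (5) becomes
$$\frac{w'}\varepsilon=\mathcal F(w)-\operatorname{Re}\big[\mathcal G(w)e^{i(2\vartheta+\varphi)}\big]+2(e_1+e_2)\sin(\vartheta+\varphi).$$
To remove the oscillating terms, define $e_3=w-1-\varepsilon\Xi$, where
$$\Xi=-\operatorname{Re}\Big[\frac{\mathcal G(w)}{2iw}e^{i(2\vartheta+\varphi)}\Big]+2e_2\operatorname{Im}\Big[\frac{e^{i(\vartheta+\varphi)}}{iw-q}\Big]=\mathcal O(1).$$
By (10),
$$\Xi'=-\operatorname{Re}\big[\mathcal G(w)e^{i(2\vartheta+\varphi)}\big]+2e_2\sin(\vartheta+\varphi)+\mathcal O(|e_1|+\varepsilon).$$
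Consequently,
$$e_3'=\varepsilon\big(\mathcal F(w)+\mathcal O(|e_1|+\varepsilon)\big).\tag{11}$$

Let $\mathcal K$ be the set of points with $|\eta|\le1$ that satisfy
$$\vartheta\ge2,\qquad \tfrac12\le w\le2,\qquad |e_1|\le\sqrt\varepsilon,\qquad |\zeta|\le5,\qquad |e_3|\le d_0.\tag{12}$$
For small $\varepsilon$, points of $\mathcal K$ have $|n|\le3$, $|w-1|\le\frac13$ and $\frac12\le\vartheta'\le\frac32$. In particular, the constraints on $w$ are never active. The vector field points strictly inward at every other face of (12):

- At $\vartheta=2$, this follows from $\vartheta'>0$.
- At $|e_1|=\sqrt\varepsilon$, it follows from (10) and $p\ge1$.
- At $|\zeta|=5$, it follows from (7).
- At $e_3=\pm d_0$, we have $w=1\pm d_0+\mathcal O(\varepsilon)$, so it follows from (9) and (11).

The bound $|\eta|\le1$ is preserved by (3). Hence $\mathcal K$ is forward invariant, and all inequalities in (12) are strict at positive times.

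### C.4 Step 4: Entering the region from rest

Start (3) at zero. The solution exists for all time, because the field is affine in $(\omega,\eta)$ with bounded coefficients.

While $|\vartheta|\le1$, we have $g\ge0$ and $\cos\vartheta>0$. By (5) and (6), the variables $(x,w,\Upsilon)$ then solve a linear system with nonnegative off-diagonal coefficients and nonnegative forcing. In Instance II, omit $\Upsilon$. These variables therefore stay nonnegative, and $\vartheta'\ge\varsigma\cos1>0$.

For $a\in(0,1]$, let $\tau_a$ be the time at which $\vartheta$ first reaches $a$. Put $W(H)=w(\tau_1)$. The crossing is transversal, so $W$ is continuous. Also $W(0)=0$. Since $\int_0^{\tau_1}w\,d\tau\le1$, equation (5) gives
$$w\le W(H)+\varepsilon\ \text{ on }[0,\tau_1],\qquad W(H)\ge2H\int_0^{\tau_{2/3}}x\,d\tau-\varepsilon.\tag{13}$$

We claim that $W(500)>1$. Suppose otherwise. Then $\vartheta'\le2$ on $[0,\tau_1]$, so $\tau_{2/3}-\tau_{1/3}\ge\frac16$. Since $\xi\ge0$, solving (6) gives
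$$x(\tau)\ge\int_0^\tau \mathsf k(\tau-s)\,(\sin\vartheta)'(s)\,ds .$$
Here $\mathsf k(\tau)=\Gamma\int_0^\tau e^{-(\tau-s)-ks}ds$ in Instance I, and $\mathsf k(\tau)=\sqrt2e^{-\tau}$ in Instance II.

In both cases, $\mathsf k\ge0$, and $\mathsf k(\tau)\ge\tau/2$ on $[0,\frac16]$. For Instance I, use $\Gamma\ge1+k$ and $\int_0^\tau e^{-ks}ds\ge\tau/(1+k\tau)$. Keeping only the contribution of $s\le\tau_{1/3}$, we obtain
$$\int_0^{\tau_{2/3}}x\,d\tau\ge\sin(\tfrac13)\int_0^{1/6}\frac\tau2\,d\tau>\frac1{500}.$$
Now (13) gives $W(500)>2-\varepsilon$, a contradiction.

Choose $H\in[0,500]$ with $W(H)=1$. By (13), the bounds (8) hold up to time $\tau_1$. During the next $\varepsilon^{-1/2}$ time units, (5) and (8) give $|w'|\le16\varepsilon$. Hence $w=1+\mathcal O(\sqrt\varepsilon)$, and (8) continues to hold. At the end of this interval, (10) and the definition of $e_3$ give
$$\vartheta>2,\qquad e_1=\mathcal O(\varepsilon),\qquad |\zeta|\le4,\qquad e_3=\mathcal O(\sqrt\varepsilon).$$
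For small $\varepsilon$, the solution thus satisfies (12) strictly.

Along this initial path and throughout $\mathcal K$, we have $|x|\le8$ and $|w|\le2$. Since $M\le1/(8\sigma)$ and $\|\omega^*\|\le1/(4\sigma)$,
$$\|\omega\|\le2/\sigma^2=\varepsilon/\lambda\le U_\omega/2.\tag{14}$$

### C.5 Step 5: The stochastic iterates

The instance is now fixed, and constants may depend on it. In the time units of (3), let $t_1$ be the entry time found in Step 4, and let $t_2=4\pi/\sigma^2$.

The field and the constraints are periodic in $\vartheta$ for $\vartheta\ge2$, and the other coordinates are bounded on $\mathcal K$. By compactness, the time-$t_2$ image of $\mathcal K$ has positive distance from $\mathcal X\setminus\mathcal K$. The same is true of the time-$t_1$ image of zero.

Divide the run into a first block of $\lceil t_1/\beta\rceil$ steps and subsequent blocks of $\lceil t_2/\beta\rceil$ steps. Apply Lemma B.3 to the coordinates of $\mathcal H$. By the Azuma–Hoeffding inequality, a sum of $\mathcal O(\sqrt T)$ bounded martingale differences exceeds $T^{3/8}$ in absolute value with probability at most $2\exp(-\Omega(T^{1/4}))$. A union bound shows that, with probability $1-o(1)$,
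$$\beta\Big\|\sum_{t=j}^{j'-1}\big(\mathcal H(X_t,O_t)-\nu_{\theta_t}\mathcal H(X_t,\cdot)\big)\Big\|=\mathcal O(T^{-1/8})$$
simultaneously for all initial segments $[j,j')$ of all blocks.

Work on this event, and consider the first block or a block that starts in $\mathcal K$. Until the projection first acts, Gronwall's inequality keeps the iterates, including the next unprojected one, within $\mathcal O(T^{-1/8})$ of the solution of (3) with the same starting point. By (14), the projection never acts when $T$ is large. The positive distance above then shows that the block ends in $\mathcal K$. By induction, this holds for every complete block.

A solution in $\mathcal K$ has $\frac12\le\vartheta'\le\frac32$, so it completes a revolution in $4\pi$ units of rescaled time. Over that interval, any nonnegative $2\pi$-periodic function of $\vartheta$ has time average at least one third of its mean over a period. The means of $\max J-J$ and $\|\nabla J\|^2$ are $\frac14$ and $f^2/32$.

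The first block and the final incomplete block occupy a vanishing fraction of the run. The two lower limits are therefore at least $\frac1{12}$ and $f^2/96$. By (4), $f$ is at least an absolute multiple of $c^\star/c$.

Finally, $w\ge\frac12$ on $\mathcal K$ gives $\liminf Z_T>0$. The integral of $y^2$ along a solution over one block is positive, since $y\equiv0$ would make both $\eta$ and $J$ constant. By compactness it is uniformly positive, so $\liminf Y_T>0$. ∎

## D Proof of Theorem 3.5

Let $L$ be as in Lemma B.2. Put $c_1=1/(4L^2)$, $c_2=1/(128L^4)$ and $\epsilon=\epsilon_{\rm app}$.

### D.1 Step 1: A fast reward estimator

Suppose that
$$c\ell\le c_1\lambda,\qquad c\le c_1\kappa\sqrt\lambda.\tag{15}$$
From (3), $\dot y=-\kappa y-c\nabla J^\top D$. Lemma B.2 and Young's inequality give
$$\begin{aligned}
\tfrac{d}{dt}y^2&\le-\kappa y^2+(c^2L^2/\kappa)\|D\|^2,\\
\tfrac d{dt}\|z\|^2&\le-\|z\|_\theta^2+2y^2/\lambda+2(cL\ell/\lambda)^2\|D\|^2,\\
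-2\dot J/c&=\|D-\nabla J\|^2-\|D\|^2-\|\nabla J\|^2 .
\end{aligned}$$
Since $\omega^*$ lies in the projection ball, Lemma B.4 applies to $y^2$, $\|z\|^2$ and $-J$. It yields
$$\begin{aligned}
\langle y^2\rangle&\le(cL/\kappa)^2\langle\|D\|^2\rangle+\mathcal O(\beta),\\
\langle\|z\|_\theta^2\rangle&\le2\langle y^2\rangle/\lambda+2(cL\ell/\lambda)^2\langle\|D\|^2\rangle+\mathcal O(\beta),\\
\langle\|D\|^2+\|\nabla J\|^2\rangle&\le2L^2\langle\|z\|_\theta^2\rangle+\mathcal O(\beta+\epsilon^2).
\end{aligned}\tag{16}$$
Substitute the first two inequalities into the third. Under (15), the coefficient of $\langle\|D\|^2\rangle$ on the right is at most $8L^4c_1^2=\frac12$. Every quantity in (16) is therefore $\mathcal O(\beta+\epsilon^2)$, which proves the bound in this case.

### D.2 Step 2: A one-sided inequality for a slow estimator

In Steps 2 and 3, suppose instead that
$$c\ell\le c_2\lambda^{3/2},\qquad \kappa\le c_2\lambda.\tag{17}$$
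Let $x=\omega-\omega^\circ$ and $K=8L^2$. Define
$$W=\sqrt{1+\lambda\|x\|^2},\qquad h=\frac{Kc}\lambda(W-1),\qquad \tilde y=y+h,$$
$$g=\|\nabla J\|,\qquad Q=\frac{\|x\|_\theta^2}{W},\qquad S=g^2+Q.$$
The correction $h$ is quadratic for small $x$ and linear for large $x$. The linear growth controls it when $y$ is of order one.

**Lemma D.1.** Let $R_1=2cL^2/\sqrt\lambda$ and $R_2=8cL^4/\lambda$. On $\mathcal X$, we have $2R_1h\le cS/4$ and
$$\dot{\tilde y}\le-\kappa\tilde y-\frac c4S+\min\{R_1|\tilde y|,\ R_2\tilde y^2\}+8cL^4\epsilon^2.\tag{18}$$

*Proof.* Since $\lambda\|x\|^2\le\|x\|_\theta^2$ and $1\le W\le1+\|x\|_\theta$,
$$W-1\le Q,\qquad \|x\|_\theta\le\sqrt Q+Q,\qquad \frac{\sqrt\lambda\|x\|}W\le\min\{1,\sqrt Q\},\qquad \frac{\sqrt\lambda\|x\|\,\|x\|_\theta}W\le Q.\tag{19}$$
By (17), $h/\sqrt\lambda\le Kc_2Q$ and $\kappa h\le Kc_2\,cQ$. As $Kc_2=1/(16L^2)$, this proves $2R_1h\le cS/4$. It also gives $h/\sqrt\lambda\le Q$ and $\kappa h\le cQ$.

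Put $E_0=|y|/\sqrt\lambda+\epsilon$ and $E=|\tilde y|/\sqrt\lambda+\epsilon$, so that $E_0\le E+Q$. Since $z=x-yu_\theta$, Lemma B.2 gives
$$\|D-\nabla J\|\le L(\|x\|_\theta+E_0).$$
Using (19) and $g\le L$, we obtain
$$-\nabla J^\top D\le-g^2+Lg\sqrt Q+2L^2Q+LgE.\tag{20}$$

Next, $\partial_\eta\omega^\circ=-u_\theta$. Lemma B.2 and (17) therefore imply
$$\|\dot\omega^\circ\|\le\frac{cL\ell}\lambda\|D\|+\frac\kappa\lambda|y|\le2L^2c_2\sqrt\lambda\,(g+\|x\|_\theta+E_0).$$
We have $\dot x=A_\theta x-\dot\omega^\circ$, $\dot h=Kc\,x^\top\dot x/W$ and $2L^2c_2K\le1$. By (19),
$$\dot h/c\le-(K-2)Q+g\sqrt Q+\min\{1,\sqrt Q\}E.\tag{21}$$

Now $\dot{\tilde y}+\kappa\tilde y=\kappa h-c\nabla J^\top D+\dot h$. Combine $\kappa h\le cQ$, (20) and (21) with $(L+1)g\sqrt Q\le g^2/2+2L^2Q$. Since $K-3-4L^2\ge1$ and $g\le L\min\{1,\sqrt S\}$,
$$\frac{\dot{\tilde y}+\kappa\tilde y}c\le-\frac S2+2L^2\min\{1,\sqrt S\}\Big(\frac{|\tilde y|}{\sqrt\lambda}+\epsilon\Big).$$
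For $t\ge0$, the quantity $2L^2\min\{1,\sqrt S\}\,t$ is at most $2L^2t$ and at most $S/8+8L^4t^2$. Apply the second bound to $t=\epsilon$ and either bound to $t=|\tilde y|/\sqrt\lambda$. This proves (18). ∎

### D.3 Step 3: Two test functions

The function $\tilde y$ is regular on $\mathcal X^+$. Projection cannot increase it, because $\omega^\circ$ lies in the projection ball. Lemma B.4 therefore applies to every regular function of $(\tilde y,\eta)$ that is nondecreasing in $\tilde y$.

Write $v_\pm=\max\{\pm v,0\}$ and $v_0=\kappa/(2R_2)$. Note that $\dot\eta=-\kappa\tilde y+\kappa h$.

**The positive part.** Let $\chi(v)$ equal $0$ for $v\le0$, $\sin^2(\pi v/(2v_0))$ on $[0,v_0]$, and $1$ for $v\ge v_0$. Define
$$\Phi_1=(\eta+2)\chi(\tilde y)+\frac\kappa{2R_1}\int_0^{\tilde y}\chi(v)\,dv .$$
Then
$$\dot\Phi_1=(\eta+2)\chi'(\tilde y)\,\dot{\tilde y}+\chi(\tilde y)\Big(-\kappa\tilde y+\kappa h+\frac\kappa{2R_1}\dot{\tilde y}\Big).$$
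Where $\chi'(\tilde y)\ne0$, the quadratic bound in (18) gives $\dot{\tilde y}\le-\kappa\tilde y/2+\mathcal O(\epsilon^2)$. Where $\chi(\tilde y)\ne0$, the linear bound in (18) and $2R_1h\le cS/4$ show that the last bracket is at most $-\kappa\tilde y/2+\mathcal O(\epsilon^2)$. Since $1\le\eta+2\le3$,
$$\dot\Phi_1\le-\frac\kappa2\big(\chi(\tilde y)+\chi'(\tilde y)\big)\tilde y+\mathcal O(\epsilon^2).$$
The ratio $(\chi(v)+\chi'(v))/v$ is continuous and positive for $v>0$, and it has a positive limit at zero. Since $\tilde y$ is bounded, Lemma B.4 gives
$$\langle\tilde y_+^2\rangle=\mathcal O(\beta+\epsilon^2).\tag{22}$$

**The negative part.** Let $\varpi(v)=(1+v_-/v_0)^{-1}$ and $\Phi_2=\int_0^{\tilde y}\varpi(v)\,dv-\eta$. The choice of $v_0$ gives
$$\kappa v\,(1-\varpi(v))=-2R_2\,\varpi(v)\,v_-^2 .$$
Using this identity, $h\ge0$, and the quadratic bound in (18), we find
$$\dot\Phi_2\le-\varpi(\tilde y)\Big(\frac c4S+R_2\tilde y_-^2\Big)+R_2\tilde y_+^2+\mathcal O(\epsilon^2).$$
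The weight $\varpi(\tilde y)$ is bounded below by a positive constant. Lemma B.4 and (22) give
$$\langle S+\tilde y^2\rangle=\mathcal O(\beta+\epsilon^2).$$

Both $W$ and $h$ are bounded on $\mathcal X$, so $\|x\|^2+h^2=\mathcal O(Q)$. The identities $y=\tilde y-h$ and $z=x-yu_\theta$ now prove the theorem's bound under (17).

### D.4 Step 4: Combining the regimes

Take $c_0=c_1c_2/2$ and suppose $c\ell\le c_0c^\star$.

- If $\kappa\le c_2\lambda$, then $c\ell\le2c_0\lambda^{3/2}\le c_2\lambda^{3/2}$, so (17) holds.
- If $\kappa>c_2\lambda$, then $\lambda+\kappa\le2\kappa/c_2$, so $c\le c_1\kappa\sqrt\lambda$. Also $c\ell\le c_1\lambda$, so (15) holds.

The factor $\ell$ entered only through Lemma B.2. This also proves the statement for a bounded stationary score. ∎

**Remark D.2.** In Instance I, subtract $\frac12$ from the first feature. Then $\bar\phi_\theta=0$ and $\omega^*=0$, so $\frac d{dt}\|z\|^2=-2\|z\|_\theta^2$ and $\langle\|z\|_\theta^2\rangle=\mathcal O(\beta)$. The inequalities (16) hold without (15). Their first and third lines give $Y_T+Z_T+G_T=\mathcal O(T^{-1/2})$ for all $c,\kappa>0$.

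With the original features, linearize (3) at a maximizer of $J$ with exact estimates. In the coordinates $(y,\omega,\theta)$, the Jacobian is block triangular, with diagonal blocks $-\kappa$, $A_\theta$ and $-cf^2/4$. These equilibria are locally stable for all $c,\kappa>0$, so linearizing there cannot detect the failure.

## E Proof of Supporting Lemmas

**Proof of Lemma B.1.** Assumption 3.3 gives $\sum_a\|\nabla\pi_\theta(a|s)\|\le B$ and
$$\sum_a\|\nabla\pi_\theta(a|s)-\nabla\pi_{\theta'}(a|s)\|\le(B^2+L_l)\|\theta-\theta'\| .$$
Thus $P_\theta$ is regular as an operator on bounded functions, and $F^\theta(s):=\mathbb E_\theta[F(O)|s]$ is regular in the supremum norm.

Fix a state $o$ and consider the operator $\mathcal T_\theta U=U-P_\theta U+U(o)\mathbf 1$. It is injective: integrating $\mathcal T_\theta U=0$ against $\mu_\theta$ gives $U(o)=0$, and ergodicity then gives $U=0$. With $\mathcal R_\theta f=\sum_{n\ge0}(P_\theta^nf-\mu_\theta f)$, its inverse is
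$$\mathcal T_\theta^{-1}f=\mu_\theta f+\mathcal R_\theta f-(\mathcal R_\theta f)(o).$$
This inverse has norm at most $1+4m/(1-\rho)$, so it too is regular in $\theta$. Therefore $U=\mathcal T_\theta^{-1}F^\theta$ and $\nu_\theta F=U(o)$ are regular, and
$$U-P_\theta U=F^\theta-\nu_\theta F.\tag{23}$$

Differentiate (23) and integrate against $\mu_\theta$. Along the stationary chain, with $\psi_0$ the score at time zero, this gives
$$\nabla\nu_\theta F=\mathbb E\big[\psi_0(F(O_0)+U(s_1))\big]=\sum_{n\ge0}\mathbb E[\psi_0F(O_n)].$$
Every term has norm at most $B\nu_\theta|F|$. Since $\mathbb E\psi_0=0$, each term with $n\ge1$ also has norm at most $2Bm\rho^{n-1}\|F\|_\infty$. Summing the geometric bound gives the first estimate. Splitting the sum at $n=1+\lceil\log(1/\lambda)/\log(1/\rho)\rceil$ gives the second.

If $\|\nabla\log\mu_\theta\|\le B'$, differentiating the density gives $\|\nabla\nu_\theta F\|\le(B+B')\nu_\theta|F|$ directly.

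For the variance bound, assume $\mu_\theta f=0$ and choose $n\ge1$ with $2m\rho^n\le\frac18$. Cauchy–Schwarz for the measure $|P_\theta^n(s,\cdot)-\mu_\theta|$ gives
$$|P_\theta^nf(s)|^2\le\tfrac18\big(P_\theta^nf^2(s)+\mu_\theta f^2\big).$$
In $L^2(\mu_\theta)$, it follows that $\|P_\theta^nf\|\le\|f\|/2$. Since $P_\theta$ is a contraction on this space,
$$\tfrac12\|f\|\le\|f-P_\theta^nf\|\le n\|f-P_\theta f\|\le n\sqrt{\nu_\theta[(f(s')-f(s))^2]}.\qquad∎$$

**Proof of Lemma B.2.** Regularity and the bound on $\nabla J$ follow from Lemma B.1 and $\|A_\theta^{-1}\|\le1/\lambda$. The defining equations give
$$\|u_\theta\|_\theta^2\le\|u_\theta\|,\qquad \|\omega^\circ\|_\theta^2\le2\|\omega^\circ\|.$$
These imply the bounds on $u_\theta$, as well as $\|\omega^\circ\|\le2/\lambda$ and $\|\omega^\circ\|_\theta\le2/\sqrt\lambda$. The target $\omega^*=\omega^\circ(\theta,J(\theta))$ thus lies in the ball too. Moreover,
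$$\|\omega^*\|_\theta^2=\operatorname{Cov}_{\nu_\theta}(r,\phi(s)^\top\omega^*)\le C\|\omega^*\|_\theta$$
by the variance bound, so $\|\omega^*\|_\theta\le C$.

Fix $\theta$ and vectors $p,q$. Put $f_p(s)=(\phi(s)-\bar\phi_\theta)^\top p$, with the centering constant frozen at $\theta$. For every $\theta'$, stationarity gives
$$p^\top A_{\theta'}q=\nu_{\theta'}\big[f_p(s)\,(\phi(s')-\phi(s))^\top q\big],\qquad p^\top b_{\theta'}=\nu_{\theta'}[f_pr]-J(\theta')\,\nu_{\theta'}f_p .$$
The function $f_p$ has $L^2(\nu_\theta)$ norm at most $C\|p\|_\theta$ and supremum norm at most $2\|p\|_\theta/\sqrt\lambda$. The increment $(\phi(s')-\phi(s))^\top q$ satisfies the same bounds with $q$ in place of $p$. Apply Lemma B.1 at $\theta'=\theta$, where $\nu_\theta f_p=0$. For a derivative $\partial$ in any unit direction, with $p,q,\eta$ held fixed,
$$|p^\top(\partial A_\theta)q|\le C\ell\|p\|_\theta\|q\|_\theta,\qquad |p^\top\partial b_\theta|\le C\ell\|p\|_\theta,\qquad \big|p^\top\partial\nu_\theta[(r-\eta)\phi]\big|\le\frac{C\|p\|_\theta}{\sqrt\lambda}.$$

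Differentiate $A_\theta\omega^*+b_\theta=0$ and take the inner product with $p=\partial\omega^*$. This gives $\|\partial\omega^*\|_\theta\le C\ell$. The same argument for $\omega^\circ$ gives $\|\partial\omega^\circ\|_\theta\le C\ell/\sqrt\lambda$. Dividing by $\sqrt\lambda$ yields the stated Euclidean bounds.

Finally, (1) and the conditional mean of the score give
$$D-\nabla J=\nu_\theta\big[\psi_\theta\,(\phi(s')-\phi(s))^\top z\big]+\nu_\theta\big[\psi_\theta\,(\phi(s')^\top\omega^*-V_\theta(s'))\big].$$
The norm of the right side is at most $\sqrt2B\|z\|_\theta+B\epsilon_{\rm app}$. ∎

**Proof of Lemma B.3.** Let $U_X=\mathcal T_\theta^{-1}F_X^\theta$. It is bounded and Lipschitz in $X$ in the supremum norm. By (23),
$$\Delta_t=F_{X_t}(O_t)-\nu_{\theta_t}F_{X_t}+U_{X_t}(s_{t+1})-U_{X_t}(s_t)$$
has mean zero given the history up to $s_t$. Since $\|X_{t+1}-X_t\|=\mathcal O(\beta)$, the sum of $U_{X_t}(s_t)-U_{X_t}(s_{t+1})$ telescopes with an error of $\mathcal O(\beta)$ per term. ∎

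**Proof of Lemma B.4.** The projection hypothesis and Taylor's theorem give
$$\Phi(X_{t+1})\le\Phi(X_t)+\beta\nabla\Phi(X_t)^\top\mathcal H(X_t,O_t)+\mathcal O(\beta^2).$$
Sum over $t<T$, take expectations, and apply Lemma B.3 to $F_X=\nabla\Phi(X)^\top\mathcal H(X,\cdot)$. Since $\Phi$ is bounded,
$$\beta T\langle-\dot\Phi\rangle\le\mathcal O(1+\beta^2T).$$
Dividing by $\beta T=1/\beta$ proves the claim. ∎

## F IID Sampling Analysis

In the i.i.d. version of (2), each tuple $O_t$ is drawn from $\nu_{\theta_t}$ conditionally on the past. Lemma B.3 then holds with $\Delta_t=F_{X_t}(O_t)-\nu_{\theta_t}F_{X_t}$ and no remainder. The mean dynamics are unchanged, and the sampling scheme enters the proofs only through that lemma. Theorems 3.4 and 3.5 therefore hold as stated.
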